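# Exponential length bounds for iterations to a common fixed point of potential pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the total length of iterations for a finite family of pseudocontractive mappings of the form $I-\nabla f$, with $f$ convex, on a Hilbert space. Suppose that the family satisfies condition (H), that its common fixed points include a ball of radius $r$ in a closed affine subspace of codimension $d$, and that the initial point is within distance $R>r$ of the center. Then the implicit iteration has length at most $\frac12(1+\sqrt2)^{d+1}\big(R^2/(2r)+\sqrt{2\pi d}\,R\big)$. In infinite dimensions the worst-case length is at least $2^d(R^2-r^2)/(2r)$, and for $d\le2$ this is asymptotically exact as $r/R\to0$.

For smooth convex functions on $\mathbb R^d$, the worst-case ratio of path length to initial distance lies between $2^{d-1}$ and $6d(1+\sqrt2)^d$. This holds for the gradient flow and, under the usual step conditions, for the proximal and gradient methods. We also find the sharp length inequality for continuous self-contracted curves in $\mathbb R^3$. The exact base of the exponential is not determined.

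**MSC:** 47H09; 47J25; 52A40; 90C25

**Keywords:** common fixed points; pseudocontractive mappings; finite length; self-contracted curves; gradient methods

## 1 Introduction

Throughout, $H$ is a real Hilbert space. A mapping $T:H\to H$ is *pseudocontractive* when $I-T$ is monotone. We call $T$ *potential* if

$$I-T=\nabla f \tag{1.1}$$

for a convex, continuously differentiable function $f:H\to\mathbb R$. Such a mapping is pseudocontractive, and its fixed point set $F(T)$ is the set of minimizers of $f$. The metric projection $P_C$ onto a nonempty closed convex set is an example, with $f=\frac12\operatorname{dist}(\cdot,C)^2$.

For a family $T_1,\dots,T_N$ we write $\mathcal F=\bigcap_iF(T_i)$. Following Daman and Zegeye [4], the family satisfies *condition (H)* if

$$\langle x-T_ix,\;x-T_jx\rangle\ge0\quad\text{for all }x\in H\text{ and all }i,j. \tag{1.2}$$

A single mapping always satisfies it, and so do the projections onto nested convex sets.

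We consider two processes. The first is the implicit iteration

$$x_n=\alpha_nx_{n-1}+(1-\alpha_n)T_{i(n)}x_n,\qquad n\ge1, \tag{1.3}$$

where $\alpha_n\in(0,1)$ and the indices $i(n)$ are arbitrary. We put $\lambda_n=(1-\alpha_n)/\alpha_n$. Zhou [2] proved weak convergence of its cyclic form for Lipschitz pseudocontractions under conditions on $\alpha_n$. For potential mappings, (1.3) is a proximal step of size $\lambda_n$, so it is well defined.

The second is Ishikawa's process [5] for an average $S=\sum_i\theta_iT_i$, where $\theta_i>0$ and $\sum_i\theta_i=1$:

$$\begin{cases}y_n=(1-b_n)x_{n-1}+b_nSx_{n-1},\\ x_n=(1-a_n)x_{n-1}+a_nSy_n,\end{cases}\qquad a_n\in(0,1],\ b_n\in[0,1]. \tag{1.4}$$

When $b_n=0$ this is Mann's process, which for potential mappings is gradient descent.

Strong convergence for families of Lipschitz pseudocontractions was obtained in [3] when $\mathcal F$ has an interior point, and in [4] under condition (H). Zegeye and Shahzad then showed that an anchored scheme needs neither hypothesis.

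**Theorem ZS** [1] *Let $T_1,\dots,T_N$ be Lipschitz pseudocontractive self-mappings of a closed convex set $C\subset H$, with $\mathcal F\ne\emptyset$, and let $u,x_0\in C$. For suitable parameters, the sequence*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\Big(\theta_{n0}x_n+\sum_{i=1}^N\theta_{ni}T_i\big((1-\beta_n)x_n+\beta_nT_ix_n\big)\Big)$$

*converges in norm to $P_{\mathcal F}u$.*

An interior point, however, gives more than convergence. By a theorem of Raik [6] (see [7, Proposition 5.10]), a sequence that is Fejér monotone with respect to a set with nonempty interior has finite *length*

$$\operatorname{len}\{x_n\}=\sum_{n\ge1}\|x_n-x_{n-1}\|.$$

Arakcheev and Bauschke [8, Corollary 4.7] showed that a relative interior point gives finite length for the projections of the sequence onto the closed affine hull of the set. The sequence itself may have infinite length, even for alternating projections in the plane [9, Example 5.5].

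This suggests a question about the two hypotheses removed in [1]: *if condition (H) is kept and the interior of $\mathcal F$ is lost in only $d$ directions, is the length still finite, and what does each lost direction cost?*

For one potential mapping on $\mathbb R^d$ with a single fixed point, this is the problem of the longest steepest descent path of a convex function. A map $t\mapsto x(t)$, defined on a subset of $\mathbb R$, is *self-contracted* if

$$\|x(s')-x(s)\|\le\|x(s')-x(t)\|\quad\text{whenever }t\le s\le s'. \tag{1.5}$$

Its length is the supremum of the lengths of inscribed polygons. For a bounded set $A\subset\mathbb R^d$ and a standard Gaussian vector $g$, put

$$V(A)=\sqrt{2\pi}\;\mathbb E\sup_{a\in A}\langle g,a\rangle .$$

This is the first intrinsic volume of the convex hull of $A$. It is half the perimeter when $d=2$ and twice the mean width when $d=3$.

**Theorem MP** (Manselli and Pucci [10]; see [11, 12] for this generality) *There are constants $k_d=2^{O(d\log d)}$ such that every bounded self-contracted curve $\Gamma$ in $\mathbb R^d$ has length at most $k_dV(\Gamma)$. For continuous plane curves one may take $k_2=2$.*

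Proximal and gradient sequences with the usual step sizes are self-contracted [11, 13, 14]. For convex functions, Gupta, Balakrishnan and Ramdas [13] bound the ratio of path length to initial distance by $2^{O(d\log d)}$, while their lower bounds have order $\sqrt d$.

We answer the question for potential mappings. The length is finite, and its worst case grows exponentially in $d$ with a base between $2$ and $1+\sqrt2$. In particular, the constant in Theorem MP can be taken exponential in $d$, and for continuous curves in $\mathbb R^3$ its best value is $4$. Section 4 shows that, for (1.3), neither (1.1) nor (1.2) can be omitted.

## 2 Preliminaries

The functional $V$ is monotone and is additive under Minkowski sums. On a segment it equals the length. On a $k$-dimensional ball of radius $R$ it is at most $\sqrt{2\pi k}\,R$.

Call $K\subset\mathbb R^d$ *acute* if $\langle a,b\rangle\ge0$ for all $a,b\in K$. Equivalently, $K\subset K^*$, where $K^*=\{g:\langle g,a\rangle\ge0\text{ for all }a\in K\}$. Let $\gamma$ be the standard Gaussian measure, and define

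$$\sigma_d=\inf\{\gamma(K^*):K\subset\mathbb R^d\text{ acute}\},\qquad c_d=\frac1{2\sigma_d}.$$

**Lemma 2.1**

(i) *If $x(\cdot)$ is self-contracted and $t\le s\le s'$, then*

$$\langle x(s)-x(t),\,x(s')-x(t)\rangle\ge\tfrac12\|x(s)-x(t)\|^2. \tag{2.1}$$

*In particular, $\{x(s)-x(t):s\ge t\}$ is acute.*

(ii) *If $\langle z_j-z_{j-1},z_k-z_j\rangle\ge0$ for all $k\ge j\ge1$, then the polygon with vertices $z_0,z_1,\dots$ is a continuous self-contracted curve.*

*Proof* Squaring (1.5) gives (i). In (ii), let $x$ lie on the $j$th edge and let $z$ be a later point of the polygon. Then $\langle z_j-z_{j-1},z-x\rangle\ge0$. Hence the distance to $z$ does not increase before $z$ is reached. $\square$

**Lemma 2.2** (Moreau; see [7]) *Let $W\subset\mathbb R^d$ be a closed convex cone. Every $x$ can be written as $x=x_+-x_-$, where $x_+=P_Wx$, $x_-\in W^*$ and $\langle x_+,x_-\rangle=0$.*

**Lemma 2.3** (Leichtweiss [16]) *Among convex bodies of constant width $w\le\pi/2$ on the sphere $S^2$, the Reuleaux triangle has the least area. For $w=\pi/2$ this triangle is an octant.*

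The next proof is modeled on the convolution argument of Rogers and Shephard [17].

**Lemma 2.4** *For every $d\ge1$ we have $c_d\le\frac12(1+\sqrt2)^d$. For $d\le3$ we have $c_d=2^{d-1}$.*

*Proof* Let $K$ be acute and let $W=K^*$. Since $K\subset W$, we have $W^*\subset W$. So both $x_+$ and $x_-$ in Lemma 2.2 belong to $W$. In particular $W-W=\mathbb R^d$, and $Z=\int_We^{-\|a\|^2/2}\,da$ is positive.

Write $Z^2$ as an integral over $(a,b)\in W\times W$. Substitute $x=a-b$ and then, for fixed $x$, substitute $b=z+x_-$. This gives $a=z+x_+$. Every $z\in W$ yields a pair in $W\times W$, so

$$Z^2\ge\int_{\mathbb R^d}\int_W\exp\Big(-\frac{\|z+x_+\|^2+\|z+x_-\|^2}{2}\Big)\,dz\,dx .$$

Because $x_+\perp x_-$, we have $\|x_++x_-\|=\|x\|$. Therefore

$$\begin{aligned}\|z+x_+\|^2+\|z+x_-\|^2&\le2\|z\|^2+2\|z\|\|x\|+\|x\|^2\\&\le(2+\sqrt2)\|z\|^2+\Big(1+\frac1{\sqrt2}\Big)\|x\|^2 .\end{aligned}$$

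The product of the last two coefficients is $(1+\sqrt2)^2$. As $W$ is a cone, rescaling both variables gives

$$Z^2\ge(1+\sqrt2)^{-d}(2\pi)^{d/2}Z .$$

Thus $\gamma(W)\ge(1+\sqrt2)^{-d}$, which proves the first assertion.

The orthant shows that $\sigma_d\le2^{-d}$. Every acute set $K$ lies in a maximal acute set $\widetilde K$, and maximality gives $\widetilde K=\widetilde K^*\subset K^*$. For $d=1$ the self-dual cone $\widetilde K$ is a half-line, and for $d=2$ it is a quadrant. For $d=3$ its trace on $S^2$ is a convex body of constant width $\pi/2$, so $\gamma(\widetilde K)\ge1/8$ by Lemma 2.3. Hence $\sigma_d=2^{-d}$ for $d\le3$. $\square$

Let $Q\subset H$ be nonempty, bounded, closed and convex. A polygon with vertices $z_0,\dots,z_m$, where $m\ge1$, is called *$Q$-admissible* if

$$\inf\big\{\langle z_j-z_{j-1},\,z-z_j\rangle:z\in Q\cup\{z_{j+1},\dots,z_m\}\big\}>0,\qquad 1\le j\le m. \tag{2.2}$$

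Such a polygon is self-contracted by Lemma 2.1(ii). The next lemma shows that one new direction nearly doubles its length. A similar doubling per dimension occurs in the construction of large acute-angled point sets [18].

**Lemma 2.5** *Let $P$ be a $Q$-admissible polygon, let $e$ be a unit vector orthogonal to $Q$ and to all vertices of $P$, and let $\varepsilon>0$. Then there is a $Q$-admissible polygon $P'$ with the same first vertex such that*

$$\operatorname{len}P'\ge(2-\varepsilon)\operatorname{len}P .$$

*It can be chosen inside $\operatorname{span}(P\cup\{e\})$ and inside the $\varepsilon$-neighborhood of $P$.*

*Proof* Fix an integer $q\ge2$ and a number $\eta\in(0,1)$. Put $\delta=\pi/(2q+2)$, so that $q\delta<\pi/2$. We construct polygons $P_0=P,P_1,\dots,P_q$ by repeatedly replacing edges with zigzags.

Every edge descends from an edge of $P$. If that ancestor has unit direction $u$, we write $u(\theta)=u\cos\theta+e\sin\theta$.

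Each edge $E$ of $P_k$ will carry a closed interval $J(E)$ of length at most $k\delta$, and its direction will be $u(\theta)$ for some $\theta\in J(E)$. Some edges will be called *active*. For these, $J(E)$ has length exactly $k\delta$ and $\theta$ is one of its endpoints. Put

$$D(E)=\{u(\theta):|\theta-\theta'|\le q\delta\text{ for all }\theta'\in J(E)\}.$$

This set contains the direction of $E$. We maintain the following property, for some $\mu_k>0$:

$$\langle w,z-b\rangle\ge\mu_k \tag{2.3}$$

whenever $E=[a,b]$ is an edge of $P_k$, $w\in D(E)$, and $z$ is a point of $Q$ or a vertex after $b$.

For $k=0$, all edges are active and $J(E)=\{0\}$. Since $e\perp z-b$, we have $\langle u(\theta),z-b\rangle=\cos\theta\,\langle u,z-b\rangle$. So (2.3) follows from (2.2) and $\cos q\delta>0$.

*Step 1. Construction of $P_{k+1}$.* Let $k<q$ and let $E=[a,b]$ be active. If $k=0$, put $J'=[-\delta/2,\delta/2]$. If $k\ge1$, obtain $J'$ by prolonging $J(E)$ by $\delta$ beyond the endpoint that gives the direction of $E$.

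Let $\theta_\pm$ be the endpoints of $J'$, and let $a'=a+\eta(b-a)$. Then $b-a'=p_++p_-$, where $p_\pm$ is a positive multiple of $u(\theta_\pm)$. By the sine rule, $\|p_+\|+\|p_-\|=\tau_k\|b-a'\|$, where

$$\tau_0=\frac1{\cos(\delta/2)},\qquad \tau_k=\frac{\sin\delta+\sin k\delta}{\sin(k+1)\delta}=\frac{\cos((k-1)\delta/2)}{\cos((k+1)\delta/2)}\quad(k\ge1). \tag{2.4}$$

Let $\nu$ be a large integer. Replace $E$ by the inactive edge $[a,a']$, followed by $2\nu$ active edges whose vectors are alternately $p_+/\nu$ and $p_-/\nu$. Assign the interval $J'$ to all of these edges. The zigzag ends at $b$ and stays within $\|p_+\|/\nu$ of $[a',b]$. Inactive edges of $P_k$ are kept, with their intervals.

*Step 2. Verification of (2.3).* Let $E'$ be an edge of $P_{k+1}$ with terminal vertex $y$, arising from the edge $E=[a,b]$ of $P_k$. Let $w\in D(E')$, and note that $D(E')\subset D(E)$.

If $E$ is active, then $\langle w,p_\pm\rangle\ge\|p_\pm\|\cos q\delta>0$. Thus $\langle w,z-y\rangle$ has a positive lower bound over the vertices $z$ after $y$, up to and including $b$. If $E$ is inactive, then $y=b$. In both cases $\langle w,b-y\rangle\ge0$.

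It therefore suffices to bound $\langle w,z-b\rangle$ from below when $z\in Q$ or $z$ is a vertex of $P_{k+1}$ after $b$. For points of $Q$ and for old vertices, $\mu_k$ is such a bound.

A new vertex is within $O(1/\nu)$ of a point $\bar z=(1-t)c+tc'$, where $[c,c']$ is a later edge of $P_k$ and $t\in[\eta,1]$. We have $\langle w,c-b\rangle\ge0$ and $\langle w,c'-b\rangle\ge\mu_k$, so $\langle w,\bar z-b\rangle\ge\eta\mu_k$. For large $\nu$ it follows that $\langle w,z-b\rangle\ge\eta\mu_k/2$. There are finitely many edges, so (2.3) holds for $P_{k+1}$.

*Step 3. The length.* By (2.3), $P'=P_q$ is $Q$-admissible. The product of the factors (2.4) telescopes, so the active edges of $P'$ have total length

$$(1-\eta)^q\,\tau_0\cdots\tau_{q-1}\operatorname{len}P=\frac{(1-\eta)^q\operatorname{len}P}{\cos((q-1)\delta/2)\cos(q\delta/2)} .$$

The denominator tends to $\cos^2(\pi/4)=1/2$ as $q\to\infty$. Choose first $q$ large and then $\eta$ small. Finally, take $\nu$ large enough at every step to keep $P'$ within $\varepsilon$ of $P$. $\square$

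We next turn admissible polygons into orbits. The vertices will be successive projections onto nested sets, which is the greedy rule of nested convex body chasing (see [15]). A related realization theorem for smooth curves is in [19].

**Lemma 2.6** *Fix one of the following processes for a single mapping $T$:*

- *the process (1.3), with given parameters such that $\sum\lambda_n=\infty$;*
- *the process (1.4), with given parameters such that $\sum a_n=\infty$;*
- *the flow $x'=Tx-x$.*

*Let $P$ be a $Q$-admissible polygon, and let $M,\varepsilon>0$. Then there is a potential mapping $T$, which is a convex combination of metric projections, such that $F(T)=Q$, $I-T$ is $M$-Lipschitz, and the orbit from the first vertex of $P$ has length at least $\operatorname{len}P-\varepsilon$.*

*Proof* Let $z_0,\dots,z_m$ be the vertices. Put $C_j=\overline{\operatorname{conv}}(Q\cup\{z_j,\dots,z_m\})$ for $j\le m$, and $C_{m+1}=Q$. For positive weights $w_i$ with sum less than $\min\{1,M\}$, define

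$$S_j=I-\sum_{i=1}^jw_i(I-P_{C_i}),\qquad T=S_{m+1}.$$

Then $T$ is a convex combination of projections, one of which is $I=P_H$. It is nonexpansive, and $I-T$ is $M$-Lipschitz. Its potential is $\frac12\sum_iw_i\operatorname{dist}(\cdot,C_i)^2$, so $F(T)=Q$.

Let $1\le j\le m$. The edge $E_j=[z_{j-1},z_j]$ lies in $C_i$ for $i<j$, and by (2.2) the projection $P_{C_j}$ maps it to $z_j$. Hence

$$S_jx=z_j+(1-w_j)(x-z_j),\qquad x\in E_j .$$

For the flow, let a step mean one unit of time. The $n$th step for $S_j$ maps $E_j$ into itself. In the three processes it multiplies $x-z_j$ by $(1+\lambda_nw_j)^{-1}$, by a number in $[0,1-a_nw_j]$, and by $e^{-w_j}$, respectively. So the $S_j$-orbit of $z_{j-1}$, started at any time, tends to $z_j$.

Each step for $T$ is a nonexpansive map of $H$. Put

$$\Delta_j=\sup_{x\in E_j}\|Tx-S_jx\|\le\operatorname{diam}(C_0)\sum_{i>j}w_i .$$

At a point of $E_j$, the $n$th steps for $T$ and for $S_j$ differ by at most $\lambda_n\Delta_j$, $2\Delta_j$ and $\Delta_j$, respectively. The first two bounds follow from the nonexpansiveness of $T$, and the third from the monotonicity of $I-T$.

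Let $\rho=\varepsilon/(4m^2)$ and $n_0=0$. Choose $w_1,n_1,w_2,n_2,\dots,w_{m+1}$ in this order. Once $w_j$ is fixed, with $j\le m$, take $n_j>n_{j-1}$ so that the steps $n_{j-1}+1,\dots,n_j$ for $S_j$ carry $z_{j-1}$ to within $\rho$ of $z_j$. Then require the later weights to have so small a sum that using $T$ in these steps changes the result by at most $\rho$.

The $T$-orbit of $x_0=z_0$ now satisfies

$$\|x_{n_j}-z_j\|\le\|x_{n_{j-1}}-z_{j-1}\|+2\rho .$$

Thus $\|x_{n_j}-z_j\|\le2m\rho$ for all $j\le m$, and the orbit has length at least $\operatorname{len}P-4m^2\rho$. $\square$

## 3 Main results

We begin with the geometric statement. The use of the mean width together with Lemma 2.1(i) is due to Manselli and Pucci [10], and its discrete form to [11]. The gain here comes from measuring the whole dual cone by Lemma 2.4.

**Theorem 3.1** *Let $\Gamma$ be a bounded self-contracted map into $\mathbb R^d$.*

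(a) *In all cases, including sequences, $\operatorname{len}\Gamma\le4\sqrt d\,c_dV(\Gamma)$.*

(b) *If $\Gamma$ is a continuous curve on an interval, then*

$$\operatorname{len}\Gamma\le c_dV(\Gamma)\le\tfrac12(1+\sqrt2)^dV(\Gamma).$$

(c) *No constant smaller than $2^{d-1}$ can replace $c_d$ in (b). For $d\le3$, the best constant is $2^{d-1}$.*

*Proof* (a) Let $\xi_0,\dots,\xi_m$ be points of $\Gamma$, taken in order. Put $\varphi_i=\mathbb E\max_{k\ge i}\langle-g,\xi_k\rangle$. Then $\varphi_m=0$ and $\varphi_0\le V(\Gamma)/\sqrt{2\pi}$. Moreover,

$$\varphi_i-\varphi_{i+1}=\mathbb E\max\Big\{0,\ \min_{k>i}\langle g,\xi_k-\xi_i\rangle\Big\}. \tag{3.1}$$

Fix $i$ with $h=\|\xi_{i+1}-\xi_i\|>0$. Let $v=(\xi_{i+1}-\xi_i)/h$ and $W=\{\xi_k-\xi_i:k>i\}^*$. By (2.1), $\gamma(W)\ge\sigma_d$, and $\langle v,\xi_k-\xi_i\rangle\ge h/2$ for $k>i$. Thus the minimum in (3.1) is at least $th/2$ when $g\in W+tv$ and $t\ge0$. It follows that

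$$\varphi_i-\varphi_{i+1}\ge\frac h2\int_0^\infty\gamma(W+tv)\,dt .$$

Since $W$ is a cone, the conditional mean of $\|g\|$ on $W$ equals $\mathbb E\|g\|\le\sqrt d$. Jensen's inequality gives

$$\gamma(W+tv)=\int_We^{-t\langle v,g\rangle-t^2/2}\,d\gamma(g)\ge\sigma_d\,e^{-t\sqrt d-t^2/2}.$$

Now use the standard Gaussian tail bound $\int_0^\infty e^{-at-t^2/2}\,dt\ge a/(1+a^2)$ with $a=\sqrt d$. We obtain $\varphi_i-\varphi_{i+1}\ge\sigma_dh/(4\sqrt d)$. Summing over $i$ gives

$$\sum_i\|\xi_{i+1}-\xi_i\|\le\frac{4\sqrt d}{\sqrt{2\pi}\,\sigma_d}V(\Gamma)\le4\sqrt d\,c_dV(\Gamma).$$

(b) By (a), the curve is rectifiable. It suffices to treat a compact subarc $x:[0,\ell]\to\mathbb R^d$, parametrized by arc length. The function

$$\varphi(t)=\mathbb E\max_{s\ge t}\langle-g,x(s)\rangle$$

is nonincreasing, with $\varphi(\ell)=0$ and $\varphi(0)\le V(\Gamma)/\sqrt{2\pi}$. For almost every $t$, both $\varphi'(t)$ and $v=x'(t)$ exist and $\|v\|=1$. Fix such a $t$, and let $K=\{x(s)-x(t):s\ge t\}$ and $W=K^*$.

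For $g\in W$, the maximum defining $\varphi(t)$ is attained at $s=t$. For every other $g$, enlarging the range of $s$ cannot decrease the maximum. Hence

$$\varphi(t-h)-\varphi(t)\ge\int_W\langle g,x(t)-x(t-h)\rangle\,d\gamma(g),$$

and so $-\varphi'(t)\ge\int_W\langle g,v\rangle\,d\gamma(g)$.

The vector $v$ is a limit of positive multiples of elements of the acute set $K$. Therefore $v\in W$, and $\langle g,v\rangle\ge0$ on $W$. Consequently, a line parallel to $v$ either misses $W$ or meets it in a half-line $\{\langle g,v\rangle\ge a\}$ with $a\ge0$. A standard normal variable conditioned to exceed $a\ge0$ has mean at least $\sqrt{2/\pi}$. By Fubini's theorem,

$$-\varphi'(t)\ge\sqrt{2/\pi}\;\gamma(W)\ge\sqrt{2/\pi}\;\sigma_d .$$

Integration gives $\ell\le V(\Gamma)/(2\sigma_d)$, and Lemma 2.4 completes (b).

(c) Let $e_1,\dots,e_d$ be an orthonormal basis, $Q=\{0\}$ and $0<\varepsilon<1$. The segment from $e_1$ to $\varepsilon e_1$ is $Q$-admissible. Apply Lemma 2.5 with $e_2,\dots,e_d$ in turn. This produces a $Q$-admissible polygon $P$ that starts at $e_1$ and lies within $(d-1)\varepsilon$ of $[0,e_1]$. It satisfies

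$$\operatorname{len}P\ge(2-\varepsilon)^{d-1}(1-\varepsilon),\qquad V(P)\le1+(d-1)\varepsilon\sqrt{2\pi d}. \tag{3.2}$$

Let $\varepsilon\to0$, and use Lemma 2.4 for $d\le3$. $\square$

In particular, a continuous self-contracted curve in $\mathbb R^3$ has length at most eight times the mean width of its convex hull, and eight is best possible.

We now return to families of mappings.

**Theorem 3.2** *Let $T_1,\dots,T_N:H\to H$ be potential pseudocontractive mappings. Suppose that*

$$p+\{z\in H_0:\|z\|\le r\}\subset\mathcal F, \tag{3.3}$$

*where $r>0$ and $H_0$ is a closed subspace of finite codimension $d\ge0$. Let $\|x_0-p\|\le R$, and put*

$$B=c_{d+1}\Big(\frac{R^2}{2r}+\sqrt{2\pi d}\,R\Big).$$

(a) *If the family satisfies condition (H), then the sequence (1.3) has length at most $B$. Its strong limit belongs to $\mathcal F$ if $\sum_{n:\,i(n)=i}\lambda_n=\infty$ for every $i$.*

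(b) *Suppose, without assuming condition (H), that $I-S$ is $M$-Lipschitz and*

$$a_n(1+b_n)M\le1,\qquad b_n\le2a_n(1-b_nM). \tag{3.4}$$

*Then the sequence (1.4) has length at most $4\sqrt{d+1}\,B$. Its strong limit belongs to $\mathcal F$ if $\sum a_n=\infty$.*

*If $H=\mathbb R^d$ and $\mathcal F$ is only assumed to be nonempty, the same conclusions hold with $B=c_d\sqrt{2\pi d}\,\operatorname{dist}(x_0,\mathcal F)$ and with $4\sqrt d$ in place of $4\sqrt{d+1}$.*

Condition (3.4) allows $b_n=0$ with $a_nM\le1$. It also allows $a_n=b_n$ with $a_nM\le1/2$.

*Proof* Write $I-T_i=\nabla f_i$. We first prove that

$$\langle x_n-x_{n-1},\,z-x_n\rangle\ge-\kappa\|x_n-x_{n-1}\|^2\quad\text{for }z\in\mathcal F\cup\{x_k:k\ge n\}, \tag{3.5}$$

where $\kappa=0$ in (a) and $\kappa=1/2$ in (b).

*Case 1. The implicit process.* Here $x_{n-1}-x_n=\lambda_n\nabla f_{i(n)}(x_n)$. By convexity and condition (H), for every $j$,

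$$f_j(x_{n-1})\ge f_j(x_n)+\lambda_n\langle\nabla f_j(x_n),\nabla f_{i(n)}(x_n)\rangle\ge f_j(x_n).$$

So no potential increases at any step, whichever mapping is used. Every $z$ in (3.5) therefore satisfies $f_{i(n)}(z)\le f_{i(n)}(x_n)$, and

$$\langle x_n-x_{n-1},z-x_n\rangle=-\lambda_n\langle\nabla f_{i(n)}(x_n),z-x_n\rangle\ge0 .$$

*Case 2. The explicit process.* Let $f=\sum_i\theta_if_i$. Put $v=\nabla f(x_{n-1})$ and

$$s=x_{n-1}-x_n=a_n\big(b_nv+\nabla f(y_n)\big).$$

Since $y_n=x_{n-1}-b_nv$, condition (3.4) gives

$$\langle s,v\rangle\ge a_n(1-b_nM)\|v\|^2\ge\tfrac12b_n\|v\|^2. \tag{3.6}$$

Thus $\|x_n-y_n\|=\|s-b_nv\|\le\|s\|$.

Suppose that $f(z)\le f(x_n)$. For every $y\in H$,

$$f(y)+\langle\nabla f(y),z-y\rangle\le f(x_n)\le f(y)+\langle\nabla f(y),x_n-y\rangle+\tfrac M2\|x_n-y\|^2 .$$

Hence $\langle\nabla f(y),z-x_n\rangle\le\frac M2\|x_n-y\|^2$. Applying this with $y=x_{n-1}$ and $y=y_n$, we obtain

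$$\langle s,z-x_n\rangle\le\tfrac12a_n(1+b_n)M\|s\|^2\le\tfrac12\|s\|^2 .$$

If $f(x_{n-1})\le f(x_n)$, the choice $z=x_{n-1}$ forces $s=0$. So $f(x_n)$ is nonincreasing, and (3.5) follows.

*Reduction to dimension $d+1$.* In both cases, (3.5) implies that

$$\|x_n-z\|\le\|x_{n-1}-z\|\quad\text{for }z\in\mathcal F. \tag{3.7}$$

Translate so that $p=0$, and write $x_n=u_n+w_n$ with $u_n\in H_0$ and $w_n\in H_0^\perp$. Then $\|w_n\|\le R$. If $u_n\ne u_{n-1}$, take $z=-r(u_n-u_{n-1})/\|u_n-u_{n-1}\|$ in (3.7); otherwise take $z=0$. This gives Raik's inequality

$$2r\|u_n-u_{n-1}\|\le\|x_{n-1}\|^2-\|x_n\|^2 .$$

Consequently $\ell_n:=\sum_{j=1}^n\|u_j-u_{j-1}\|\le R^2/(2r)$.

We now straighten the $H_0$-component by setting

$$\xi_n=(w_n,\ell_n)\in H_0^\perp\oplus\mathbb R\cong\mathbb R^{d+1}.$$

Then $\|\xi_n-\xi_{n-1}\|=\|x_n-x_{n-1}\|$. For $k\ge n$ we have

$$\langle u_n-u_{n-1},u_k-u_n\rangle\le(\ell_n-\ell_{n-1})(\ell_k-\ell_n).$$

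Together with (3.5), this yields

$$\langle\xi_n-\xi_{n-1},\xi_k-\xi_n\rangle\ge-\kappa\|\xi_n-\xi_{n-1}\|^2 .$$

If $\kappa=0$, the polygon through the points $\xi_n$ is self-contracted by Lemma 2.1(ii). If $\kappa=1/2$, the inequality says that $\|\xi_k-\xi_n\|\le\|\xi_k-\xi_{n-1}\|$, so the sequence $\{\xi_n\}$ is self-contracted.

All these points lie in the sum of a segment of length $R^2/(2r)$ and a $d$-dimensional ball of radius $R$. On that convex set, $V\le R^2/(2r)+\sqrt{2\pi d}\,R$. Theorem 3.1 now gives both length bounds.

For the last assertion of the theorem, apply Theorem 3.1 directly to the points $x_n$. By (3.7), they lie in the ball of radius $\operatorname{dist}(x_0,\mathcal F)$ about $P_{\mathcal F}x_0$.

*Identification of the limit.* Finite length implies that $x_n\to x^*$ for some $x^*$. In (a), we have $\sum_n\lambda_n\|\nabla f_{i(n)}(x_n)\|<\infty$. The divergence assumption and continuity then give $\nabla f_i(x^*)=0$ for each $i$.

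In (b), condition (3.4) gives $1-b_nM\ge b_nM/2$, so $b_nM\le2/3$. By (3.6),

$$\|x_n-x_{n-1}\|\ge\tfrac13a_n\|\nabla f(x_{n-1})\| .$$

If $\sum a_n=\infty$, it follows that $x^*$ minimizes $f$. Since the functions $f_i$ have a common minimizer and all $\theta_i$ are positive, $x^*$ minimizes each of them. $\square$

The exponential factor is necessary, already for one mapping.

**Theorem 3.3** *Let $H$ be infinite-dimensional, and let $H_0$ be a closed subspace of finite codimension $d$. Let $0<r<R$ and $M,\varepsilon>0$. Fix one of the processes listed in Lemma 2.6. Then there are a point $x_0$ of norm $R$ and a convex combination $T$ of metric projections such that*

$$F(T)=\{z\in H_0:\|z\|\le r\},$$

*$I-T$ is $M$-Lipschitz, and the orbit of $x_0$ has length at least*

$$2^d\,\frac{R^2-r^2}{2r}-\varepsilon .$$

*Proof* Let $Q$ be the ball in the statement, and let $e_0,e_1,\dots$ be orthonormal in $H_0$. Take $s>r$ and $h>0$ with $s+h<R$. Put $z_0=Re_0$. As long as $\rho_j:=\|z_{j-1}\|\ge s+h$, define

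$$v_j=-\frac{s+h}{\rho_j^2}\,z_{j-1}+\sqrt{1-\frac{(s+h)^2}{\rho_j^2}}\;e_j,\qquad z_j=z_{j-1}+hv_j .$$

Then

$$\|v_j\|=1,\qquad\langle v_j,z_j\rangle=-s,\qquad\|z_j\|^2=\|z_{j-1}\|^2-h(2s+h).$$

So the construction stops at a vertex $z_m$ with $\|z_m\|<s+h$, and the polygon has length

$$mh>\frac{R^2-(s+h)^2}{2s+h}. \tag{3.8}$$

We check that it is $Q$-admissible. For $z\in Q$ we have $\langle v_j,z-z_j\rangle\ge s-r>0$. Next, each $z_i$ is a multiple of $z_{i-1}$, with coefficient in $(0,1)$, plus a multiple of $e_i$. For $k>j$, it follows that

$$z_k\in tz_j+\operatorname{span}\{e_{j+1},\dots,e_k\}\quad\text{for some }t\in(0,1).$$

Hence $\langle v_j,z_k-z_j\rangle=(1-t)s>0$.

The right side of (3.8) tends to $(R^2-r^2)/(2r)$ as $s\downarrow r$ and $h\downarrow0$. Apply Lemma 2.5 successively with the $d$ vectors of an orthonormal basis of $H_0^\perp$, and then apply Lemma 2.6. With sufficiently small tolerances, this gives the required mapping. $\square$

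Combining Theorems 3.2 and 3.3 with Lemma 2.4 gives the answer to the question in Section 1.

**Corollary 3.4** *Let $H$ be infinite-dimensional and $0<r<R$. Let $\Lambda_d(R,r)$ be the supremum of the lengths of the sequences (1.3) under the hypotheses of Theorem 3.2(a). Then*

$$2^d\,\frac{R^2-r^2}{2r}\le\Lambda_d(R,r)\le\frac{(1+\sqrt2)^{d+1}}2\Big(\frac{R^2}{2r}+\sqrt{2\pi d}\,R\Big).$$

*For $d=0,1,2$,*

$$\Lambda_d(R,r)=2^d\,\frac{R^2}{2r}\,\big(1+O(r/R)\big).$$

In finite dimensions we obtain the following consequence for convex minimization and convex feasibility.

**Corollary 3.5** *Consider any one of the following methods in $\mathbb R^d$, $d\ge1$:*

(i) *the proximal point method for continuously differentiable convex functions, with prescribed steps $\lambda_n>0$ such that $\sum\lambda_n=\infty$;*

(ii) *gradient descent for convex functions with $M$-Lipschitz gradient, with prescribed steps $t_n\in(0,1/M]$ such that $\sum t_n=\infty$;*

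(iii) *the gradient flow of continuously differentiable convex functions;*

(iv) *the method of averaged projections $x_n=\sum_i\theta_iP_{C_i}x_{n-1}$, for any finite number of closed convex sets and any positive weights with sum one.*

*Let $L_d$ be the supremum, over solvable problems and initial points that are not solutions, of the length of the orbit divided by the initial distance to the solution set. Then*

$$2^{d-1}\le L_d\le6d\,(1+\sqrt2)^d .$$

*Proof* Method (i) is (1.3) with $N=1$. After replacing $f$ by $f/M$, method (ii) is (1.4) with $b_n=0$ and $a_n=Mt_n$. Method (iv) is (1.4) with $b_n=0$, $a_n=1$ and $M=1$.

For these three methods, the last part of Theorem 3.2 and Lemma 2.4 give

$$L_d\le4\sqrt{2\pi}\,d\,c_d\le6d(1+\sqrt2)^d .$$

Along a gradient flow, $f(x(t))$ is nonincreasing and

$$\frac{d}{dt}\,\frac12\|x(t)-z\|^2\le f(z)-f(x(t)).$$

So the flow is self-contracted and remains in the ball about a nearest minimizer that has $x(0)$ on its boundary. Theorem 3.1(b) gives the upper bound in (iii).

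For the lower bounds, apply Lemma 2.6 to the polygons in (3.2). $\square$

## 4 Examples

The following planar examples show why both structural assumptions are made in Theorem 3.2(a).

**Example 4.1** Let $J$ be the rotation of $\mathbb R^2$ through a right angle, and let $T=I-J$. This is a Lipschitz pseudocontraction with $F(T)=\{0\}$. Condition (H) holds because $N=1$, but $T$ is not potential.

The process (1.3) reads $x_{n-1}=x_n+\lambda_nJx_n$. With $\|x_0\|=1$ and $\lambda_n=n^{-1/2}$, we get

$$\|x_n\|^2=\frac1{n+1},\qquad\|x_n-x_{n-1}\|=\frac1{\sqrt{n(n+1)}} .$$

The sequence converges to the fixed point, but its length is infinite.

**Example 4.2** Let $T_1,T_2$ be the projections onto two lines through the origin that meet at an angle $\theta\in(0,\pi/2)$. Both mappings are potential, and $\mathcal F=\{0\}$. Condition (H) fails on the bisector of the acute angle.

Start the cyclic process (1.3), with $\alpha_n=\alpha$ and $i(1)=1$, at a unit vector on the second line. As $\alpha\to0$, each iterate tends to the corresponding alternating projection. By Fatou's lemma,

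$$\liminf_{\alpha\to0}\operatorname{len}\{x_n\}\ge\sin\theta\sum_{k\ge0}\cos^k\theta=\cot(\theta/2).$$

Letting $\theta\to0$ shows that, without condition (H), the length has no bound in terms of the dimension and the initial distance.

**Remark 4.3** For potential mappings satisfying condition (H), Theorem 3.2(a) strengthens the weak convergence in [2] to finite length, under (3.3) and for any order of the mappings. Condition (3.3) is weaker than the interior assumption of [3]. Unlike [8, Corollary 4.7], the conclusion concerns the iterates themselves. We make no length claim for the anchored process of Theorem ZS.

**Remark 4.4** Theorem 3.1 and Corollary 3.5 replace the upper bounds $2^{O(d\log d)}$ of [10, 11, 13] by exponential ones. Together with the lower bounds, they show that the worst case in the problem of [13] is $2^{\Theta(d)}$. Self-contracted curves of exponential length with a smaller base can be obtained by stacking plain zigzags or helices, and we claim no priority for that fact. The point of Lemma 2.5 is the factor $2$, which is best possible by Theorem 3.1(b) with $d=2$.

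**Remark 4.5** We have not determined the best constant in Theorem 3.1(b) for $d\ge4$. It equals $2^{d-1}$ in every dimension in which $\sigma_d=2^{-d}$, that is, in which the orthant has the least solid angle among self-dual cones. This is the spherical Blaschke–Lebesgue problem for width $\pi/2$; see [20] for this circle of questions. None of our results assumes its solution.
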